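\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_{\mathcal N}}
\newcommand{\Pfa}{\mathsf{P_{fa}}}
\newcommand{\Pd}{\mathsf{P_d}}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{How Much Consensus Does Decentralized Eigenvalue-Based Detection Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decentralized power method (DPM) lets $K$ sensors with $N$ samples each run a largest-eigenvalue test through repeated calls to average consensus (AC). We ask which signals remain detectable when every call is stopped early. The setting is one Gaussian source in white Gaussian noise, symmetric linear AC, and a test based on the eigenvalue to which the DPM converges. We obtain an explicit critical signal-to-noise ratio as $N\to\infty$, provided that each AC output mixes at least of order $N$ inputs, the signal at each sensor is weak, and $K\le N^{3/2}$. The range extends to $K\le N^{2-\epsilon}$ when early stopping costs at most a constant factor for uniform channels. On walk-regular networks, the critical value is exactly where the eigenvalue leaves its noise-only value to first order. On general networks, reliable detection above it is possible once each node applies a fixed shift. For a uniform channel on a torus with $K\gg N$, the centralized threshold is reached long before AC converges; in dimension five or more, the required number of iterations depends on $N$ alone. For non-uniform channels, early stopping can be strictly better than exact consensus. Finally, for any large $K\ge N$, weak signals, and nonnegative weights with a constant absolute spectral gap, $O(\log(N+\log K))$ iterations per call reproduce the centralized statistic up to a deterministic offset and an error below its fluctuations.
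\end{abstract}

\section{Motivation and Related Work}

Penna and Sta\'nczak \cite{ps}, building on \cite{spk}, showed how a sensor network can run eigenvalue-based detectors with no fusion center. Each step of their decentralized power method (DPM) calls an average consensus (AC) routine, and the communication cost is proportional to the number $t$ of AC iterations per call. They treat the effect of finite $t$ as a numerical error, with exact AC as the benchmark.

A detector, however, does not need an accurate eigenvalue. It needs one that differs under the two hypotheses. With exact AC, $K$ sensors and $N$ samples, the largest eigenvalue reacts to a source when the signal-to-noise ratio (SNR) $\rho$ exceeds $\sqrt{K/N}$ \cite{bbp}. In this paper we ask what replaces this threshold when $t$ is finite.

The answer is simplest on walk-regular networks, such as tori. Let $P$ be the symmetric matrix applied by one AC call, with eigenvalues $\mu_i$. Let $h$ be the channel, and let $\tau_h$ be the largest eigenvalue of $P\,\Diag(1+N|h_k|^2)$. Under the mixing, weak-signal and size assumptions (A1)--(A3) below, the DPM eigenvalue separates from its noise-only value precisely when
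\begin{equation}\label{intro}
\sum_{i=1}^K\frac{\mu_i^2}{(\tau_h-\mu_i)^2}<\frac KN .
\end{equation}
Under the same assumptions, this has three consequences.
\textit{(i)} For a uniform channel and $K\gg N$, the centralized threshold is attained on a planar torus as soon as $t\gg\sqrt{KN}$, although AC needs order $K$ iterations to mix. In dimension $D\ge5$, $t\gg N^{2/D}$ suffices.
\textit{(ii)} For a uniform channel on a good expander, $t=1$ loses only a constant factor if the degree exceeds $N$ by a fixed factor. Beyond that point, more samples can make the threshold much worse.
\textit{(iii)} For non-uniform channels, a truncated AC can reliably detect signals that the exact test misses.
A separate, non-sharp result covers arbitrarily large $K$, including fixed $N$.

Suleiman \emph{et al.} \cite{spz} observed that the DPM with linear AC is the power method for a Hadamard product of $P$ and the sample covariance matrix. They studied its eigenvectors for fixed $K$ and large $N$. Recent work on decentralized principal component analysis \cite{yz,aem} bounds the communication needed to approximate the centralized eigenvectors. General Hadamard masks are treated in \cite{cgt}, with bounds that are not precise enough to locate a threshold.

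The closest result is that of Couillet \emph{et al.} \cite{ccl}, who found the phase transition for an i.i.d.\ Bernoulli mask of fixed density when $K/N$ converges. They also noticed a plateau in performance, followed by a collapse as the mask becomes sparser. Consequence \textit{(ii)} is a version of that effect for deterministic masks of vanishing density. A Bernoulli mask has no geometry, so it shows neither \textit{(i)} nor \textit{(iii)}.

For $P\succeq0$, the inequalities of Bandeira \emph{et al.} \cite{bcsv} compare our matrix with a free operator. Their relative error is about $N^{-1/4}$ when $P_{kk}\asymp1/N$, whereas the centralized transition has relative width $\sqrt{N/K}$. We give a direct proof that resolves widths down to $N^{-1/2+\epsilon}$. It also allows indefinite $P$, as produced by a single exchange or by Chebyshev acceleration. The proof applies the square completion behind Lehner's formula \cite{lehner} to creation and annihilation operators on Gaussian polynomials; such operators are used for matrix concentration in \cite{bknpw}. Node-dependent diagonal shifts like ours appear for Wigner models in \cite[Sec.~2.4]{bcsv}. Condition (\ref{intro}) has the form of the spike condition of \cite{by}, with the network spectrum in place of a population spectrum.

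Section~\ref{ps} describes the model, and Section~\ref{prelim} collects definitions and tools. The eigenvalue is analyzed in Section~\ref{anal}. Section~\ref{app} derives the consequences for spectrum sensing, and Section~\ref{concl} concludes.

\section{Problem Statement}\label{ps}

We use the single-source model of \cite{ps} with unit noise variance. Node $k$ holds the row $y[k]^T$ of
\[
Y=hs^T+\eta\in\mathbb C^{K\times N},
\]
where the entries of $s$ and $\eta$ are independent $\mc N_{\mathbb C}(0,1)$ variables. The channel $h$ is deterministic, and $h=0$ under $\mc H_0$. Under $\mc H_1$ the SNR is $\rho=\|h\|^2$, and $p_k=|h_k|^2/\rho$ is the \emph{power profile}. The channel is \emph{uniform} if $p_k=1/K$ for all $k$. Put $R=YY^H/N$ and $c=K/N$.

One AC call multiplies the inputs by a real symmetric matrix $P$ with $P\one=\one$ and eigenvalues $1=\mu_1\ge\dots\ge\mu_K\ge-1$. The main example is $P=W^t$ for a weight matrix $W$. Exact AC corresponds to $J=\one\one^T/K$, and $E=P-J$ is the consensus error. We call $P$ \emph{walk-regular} if all its powers have constant diagonal. This holds for every polynomial in the adjacency matrix of a vertex-transitive graph.

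In iteration $j$ of the DPM, node $k$ obtains $z[k]=\sum_lP_{kl}v_{(j)}[l]^*y[l]$ from AC and sets $v_{(j+1)}[k]=c\,z[k]^Hy[k]$. As noted in \cite{spz}, this means
\[
v_{(j+1)}=Av_{(j)},\qquad A=K\,P\odot R,
\]
where $\odot$ is the entrywise product. Our test statistic is the largest eigenvalue $\lambda_1(A)$. For $P\succeq0$ and a random start, it is the limit of $v_{(j)}^Hv_{(j+1)}/v_{(j)}^Hv_{(j)}$. For indefinite $P$, the nodes first add a common multiple of the identity to $A$. We assume that the two scalar averages in this ratio, which are needed only once, are computed accurately. The node-dependent readout of \cite[Alg.~1]{ps} has the same limit under exact AC but not in general, and we do not analyze it.

We write $\Pfa$ and $\Pd$ for the false-alarm and detection probabilities, and $o_P$ for a remainder that is small in probability. The letter $C$ denotes positive constants that do not depend on $K$ or $N$ and may change from line to line.

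\section{Preliminaries}\label{prelim}

\subsection{Critical SNR and Assumptions}

For $\tau>1$ let
\[
\Gamma_\tau=P(\tau I-P)^{-1},\qquad S(\tau)=N\max_k[\Gamma_\tau^2]_{kk},\qquad \Lambda(\tau)=\tau(c+\tr\Gamma_\tau).
\]
Since $JE=0$,
\begin{equation}\label{split}
S(\tau)=\frac1{c(\tau-1)^2}+\chi(\tau),\qquad \chi(\tau)=N\max_k[E^2(\tau I-E)^{-2}]_{kk}.
\end{equation}
Each diagonal entry is a nonnegative combination of the functions $(\tau-\mu_i)^{-2}$. Hence $S$ is convex and decreases strictly from $\infty$ to $0$. Define $\tau_*$ by $S(\tau_*)=1$, and put
\[
\theta=\tau_*-1,\qquad \sigma=1-S(\tau_*+\theta),\qquad \Delta=\sigma\theta .
\]
The transition of $\lambda_1(A)$ will take place on the scale $c\Delta$. We have $\theta\ge c^{-1/2}$ and, by convexity,
\begin{equation}\label{conc}
\min\{x,1\}\,\sigma\le1-S(\tau_*+x\theta)\le\max\{x,1\}\,\sigma\qquad(x\ge0).
\end{equation}
The \emph{critical SNR} of a profile $p$ is
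\begin{equation}\label{rho}
\rho_*=\frac1{N\lambda_1\big(\Diag(\sqrt p)\,\Gamma_{\tau_*}\Diag(\sqrt p)\big)},
\end{equation}
with $\rho_*=\infty$ if the denominator is not positive.

In Propositions~\ref{est}--\ref{main}, $N\to\infty$ and the following hold for a constant $L\ge1$.
\begin{itemize}
\item[(A1)] $|P_{kl}|\le L/N$ for all $k,l$, and $\sum_lP_{kl}^2\le L/N$ for all $k$.
\item[(A2)] $N|h_k|^2\le L\theta$ for all $k$.
\item[(A3)] $K\le N^L$ and $\sigma^3\theta^2\ge N^{-1+1/L}$.
\end{itemize}
Assumption (A1) says that each AC output mixes at least of order $N$ inputs. It gives $S(\tau)\le L/(\tau-1)^2$, so $\theta\le\sqrt L$. Assumption (A2) says that no sensor receives more than $L$ times the critical power of a uniform channel.

Assumption (A3) limits the network size. Passing from $\tau_*$ to $\tau_*+\theta$ divides the first term in (\ref{split}) by four, and multiplies every $(\tau-\mu_i)^{-2}$ by at most $(\theta+2)/(2\theta+2)$. Thus
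\[
\sigma\ge\max\Big\{\frac3{4c\theta^2},\frac\theta{2\theta+2}\Big\}.
\]
This gives $\sigma^3\ge1/(Cc)$ and $\sigma^3\theta^2\ge c^{-5/3}/C$. So, given (A1), assumption (A3) holds for a suitable $L$ in each of these cases:
\begin{itemize}
\item $K\le N^{3/2}$;
\item $K\le N^{2-\epsilon}$ and $\theta=O(c^{-1/2})$;
\item $K$ is polynomial in $N$ and $\theta$ is bounded away from zero.
\end{itemize}

\subsection{Reduction to a Shifted Matrix}

The analysis concerns the matrix
\begin{equation}\label{B}
B_\tau=\frac{A}{c\tau}-I-N\,\Diag\big([\Gamma_\tau]_{kk}\big).
\end{equation}
The DPM can be run on $B_\tau$ at no extra cost per iteration, since each node only subtracts a precomputed multiple of its own state. If $P$ is walk-regular, the shift is the same at all nodes, and
\begin{equation}\label{AB}
\lambda_1(A)=\Lambda(\tau)+c\tau\lambda_1(B_\tau),\qquad \Lambda'(\tau)=c\,(1-S(\tau)).
\end{equation}

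Condition on $s$. With probability tending to one, $\big|\|s\|^2/N-1\big|\le N^{-1/4}$. The spectra of $A$ and $B_\tau$ do not change if $Y$ is multiplied by a unitary matrix on the right or by a diagonal unitary matrix on the left. We may therefore take
\[
Y=ge_1^T+\eta,\qquad g_k=\|s\||h_k|,\qquad g_k^2\le2L\theta .
\]
Let $G=\Diag(g)$, and let $\tau_g$ be the largest eigenvalue of $(I+G^2)^{1/2}P(I+G^2)^{1/2}$. Then $\tau_g=\tau_h+o(\theta)$ and $\tau_g\le1+C\theta$. All estimates below are uniform in such $g$.

Fix $\tau\in[\tau_*,1+C\theta]$ and write $U=P/\tau$, $\Gamma=\Gamma_\tau$ and $B=B_\tau$. Since $S(\tau)\le1$ and $\Gamma=U+U\Gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{flat}
|F_{kl}|\le C/N,\qquad |[F^2]_{kl}|\le C/N\qquad\text{for }F\in\{U,\Gamma\}.
\end{equation}
The relation $(I-U)\Gamma=U$ yields the identity
\begin{equation}\label{square}
\ip{\xi+\zeta}{U(\xi+\zeta)}=\|\xi\|^2+\ip{\zeta}{\Gamma\zeta}-\ip{\xi-\Gamma\zeta}{(I-U)(\xi-\Gamma\zeta)},
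\end{equation}
in which $0\preceq I-U\preceq2I$.

For $f,r\in\mathbb R^K$ put
\[
Q(f,r)=(r+Gf)^TU(r+Gf)-\|f\|^2-\|r\|^2 .
\]
The matrices $[G\ I]^TU[G\ I]$ and $U(I+G^2)$ have the same nonzero eigenvalues. Together with (\ref{square}), this shows that
\begin{equation}\label{Q}
\max_{\|f\|^2+\|r\|^2=1}Q(f,r)=\frac{\tau_g}\tau-1,\qquad \max_rQ(f,r)=f^T(G\Gamma G-I)f .
\end{equation}
The second maximum is attained at $r=\Gamma Gf$. Taking $f=0$ and $r\propto\one$ shows that $\tau_g\ge1$. By (\ref{Q}), $\tau_g\le\tau$ if and only if $G\Gamma G\preceq I$. The same argument with $g_k=\sqrt N|h_k|$ shows that $\tau_h>\tau_*$ if and only if $\rho>\rho_*$. For walk-regular $P$, this condition is (\ref{intro}).

\subsection{Gaussian Polynomials}

Let $\mc P_q$ be the space of polynomials of degree at most $q$ in the variables $\eta_{kn},\bar\eta_{kn}$, with inner product $\ip{\phi}{\psi}=\E\bar\phi\psi$. The operators $a_{kn}=\partial/\partial\eta_{kn}$ and $b_{kn}=\partial/\partial\bar\eta_{kn}$ have adjoints
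\[
a_{kn}^\dagger=\eta_{kn}-b_{kn},\qquad b_{kn}^\dagger=\bar\eta_{kn}-a_{kn}.
\]
They satisfy $[a_{kn},a_{kn}^\dagger]=[b_{kn},b_{kn}^\dagger]=1$, and all other pairs commute. Thus, for index pairs $i,j$,
\begin{equation}\label{ccr}
\ip{a_i^\dagger\phi}{a_j^\dagger\psi}=\delta_{ij}\ip{\phi}{\psi}+\ip{a_j\phi}{a_i\psi},
\end{equation}
and likewise for $b$.

Products of at most $q$ adjoints, applied to the constant $1$, form the orthogonal Hermite basis of $\mc P_q$ \cite{janson}. We call the number of factors the \emph{level}. The operator $\mc N_k=\sum_na_{kn}^\dagger a_{kn}$ is diagonal in this basis and counts the factors $a_{kn}^\dagger$ with first index $k$. On $\mc P_q$, both $\sum_k\mc N_k$ and $\sum_{k,n}b_{kn}^\dagger b_{kn}$ are at most $q$.

For vectors and $K\times N$ arrays of polynomials, inner products are summed over the entries, and $K\times K$ matrices act on the index $k$. Let $\Pi$ project each entry of row $k$ onto $(\ker\mc N_k)^\perp$, and put
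\[
\nn{\xi}^2=\sum_{k,n}\ip{\xi_{kn}}{\mc N_k\xi_{kn}}\ \ge\ \|\Pi\xi\|^2 .
\]
To $v\in\mc P_q^K$ we attach three arrays,
\[
\alpha[v]_{kn}=a_{kn}v_k,\qquad\beta[v]_{kn}=b_{kn}^\dagger v_k,\qquad\gamma[v]_{kn}=\delta_{n1}g_kv_k,
\]
and we omit the argument when it is $v$. Their sum $w$ has entries $\bar Y_{kn}v_k$. Hence
\begin{equation}\label{form}
\ip{v}{Bv}=\ip{w}{Uw}-\|v\|^2-N\sum_k\Gamma_{kk}\|v_k\|^2 .
\end{equation}

\begin{proposition}\label{est}
Assume (A1)--(A3). Let $q\le N$ and $F\in\{U,\Gamma\}$. Let $v\in\mc P_q^K$ have unit norm, and let $\xi$ be an array with entries in $\mc P_q$. Then
\begin{gather}
\ip{\beta}{F^i\beta}=N\sum_k[F^i]_{kk}\|v_k\|^2+O(q/N),\qquad i=1,2,\label{e1}\\
\nn{F\beta}\le C\sqrt{q/N},\qquad\nn{F\xi}\le C\sqrt{q/N}\,\|\xi\|,\label{e2}\\
|\ip{\beta}{F\gamma}|\le C\sqrt{q\theta/N},\label{e3}\\
\Big|\sum_k\Big\|\sum_na_{kn}^\dagger\xi_{kn}\Big\|^2-\|\xi\|^2\Big|\le\nn{\xi}^2.\label{e4}
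\end{gather}
\end{proposition}
\begin{IEEEproof}
For any real matrix $H$, (\ref{ccr}) gives
\[
\ip{\beta}{H\beta}=N\sum_kH_{kk}\|v_k\|^2+\sum_{k,l,n}H_{kl}\ip{b_{ln}v_k}{b_{kn}v_l}.
\]
The last sum has modulus at most $\max|H_{kl}|\sum_{k,l,n}\|b_{ln}v_k\|^2\le q\max|H_{kl}|$. With (\ref{flat}), this proves (\ref{e1}).

For each $k$, apply the same bound with $H=\one\one^T$ to the vector $(F_{kl}\mc N_k^{1/2}v_l)_l$. Since $\mc N_k$ commutes with every $b_{ln}^\dagger$,
\[
\nn{F\beta}^2\le(N+q)\sum_{k,l}F_{kl}^2\ip{v_l}{\mc N_kv_l}\le Cq/N .
\]
The Cauchy--Schwarz inequality in $l$ gives
\[
\nn{F\xi}^2\le\frac CN\sum_{k,l,n}\ip{\xi_{ln}}{\mc N_k\xi_{ln}}\le\frac{Cq}N\|\xi\|^2 .
\]
In the same way, $\sum_k\|b_{k1}(F\gamma)_{k1}\|^2\le Cq\|\gamma\|^2/N\le Cq\theta/N$. This proves (\ref{e3}), because $\ip{\beta}{F\gamma}=\sum_k\ip{v_k}{b_{k1}(F\gamma)_{k1}}$.

Finally, by (\ref{ccr}), the difference in (\ref{e4}) equals $\sum_{k,n,n'}\ip{a_{kn'}\xi_{kn}}{a_{kn}\xi_{kn'}}$. Its modulus is at most $\sum_{k,n,n'}\|a_{kn'}\xi_{kn}\|^2=\nn{\xi}^2$.
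\end{IEEEproof}

\section{Threshold Analysis}\label{anal}

We bound $\lambda_1(B)$ from above and from below by studying the form (\ref{form}) on polynomials of moderate degree. We then combine the two bounds.

\subsection{Upper Bound}

\begin{proposition}\label{upper}
Assume (A1)--(A3) and $\tau\in[\tau_*,1+C\theta]$. If $\tau_g\le\tau$, then $\lambda_1(B)\le o_P(\Delta)$.
\end{proposition}
\begin{IEEEproof}
Let $q=2\lceil N^{1/4}\rceil$ and let $v\in\mc P_q^K$ have unit norm. Split $v=v^{(0)}+v^{(1)}+v^{(2)}$, where the $k$-th entries are the components of $v_k$ on which $\mc N_k$ is $0$, $1$, and at least $2$. Put $\alpha'=\alpha[v^{(1)}]$ and $\alpha''=\alpha[v^{(2)}]$. Then
\[
\alpha=\alpha'+\alpha'',\qquad\|\alpha'\|=\|v^{(1)}\|,\qquad\|\alpha''\|\le\sqrt q\,\|v^{(2)}\|,\qquad\Pi\alpha''=\alpha''.
\]
Let $w'=\alpha'+\beta+\gamma$. By (\ref{e2}), and because $q^3/N\to0$, for large $N$ we have
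\begin{align}
|\ip{w}{Uw}-\ip{w'}{Uw'}|&\le\|\alpha''\|\,\nn{U(2w'+\alpha'')}\nonumber\\
&\le\frac{Cq}{\sqrt N}\|v^{(2)}\|+\frac{Cq^{3/2}}{\sqrt N}\|v^{(2)}\|^2
\le\|v^{(2)}\|^2+\frac{Cq^2}N.\label{u1}
\end{align}
Identity (\ref{square}) gives
\begin{equation}\label{u2}
\ip{w'}{Uw'}\le\|v^{(1)}\|^2+\ip{\beta}{\Gamma\beta}+2\re\ip{\beta}{\Gamma\gamma}+\ip{\gamma}{\Gamma\gamma}.
\end{equation}
Write $\gamma=\gamma^0+\Pi\gamma$ with $\gamma^0=\gamma[v^{(0)}]$. Using $G\Gamma G\preceq I$ and (\ref{e2}),
\begin{equation}\label{u3}
\ip{\gamma}{\Gamma\gamma}=\ip{\gamma^0}{\Gamma\gamma^0}+\re\ip{\Pi\gamma}{\Gamma(\gamma+\gamma^0)}\le\|v^{(0)}\|^2+C\theta\sqrt{q/N}.
\end{equation}
Insert (\ref{u1})--(\ref{u3}), (\ref{e1}) and (\ref{e3}) in (\ref{form}). The main terms cancel, leaving
\[
\ip{v}{Bv}\le\varepsilon:=C\big(N^{-1/2}+\theta^{1/2}N^{-3/8}\big).
\]
By (A3), $\Delta^2\ge N^{-1+1/L}$ and $\Delta^2/\theta\ge(\sigma^3\theta^2)^{2/3}/C\ge N^{-2/3}/C$. Hence $\varepsilon=o(\Delta)$.

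We also have $\ip{v}{Bv}\ge-C$. This follows from (\ref{form}) and (\ref{u1}), since $\|\alpha'+\gamma\|$, $\|U\beta\|$, $|\ip{\beta}{U\beta}|$ and $N|\Gamma_{kk}|$ are all bounded. So the compression $\tilde B$ to $\mc P_q^K$ of multiplication by $B$ has its spectrum in $[-C,\varepsilon]$.

Let $\psi$ be the Chebyshev polynomial of degree $q/2$ for this interval. The entries of $B$ have degree two, so $\psi(B)e_k=\psi(\tilde B)e_k$ for each constant coordinate vector $e_k$. Therefore $\E\tr\psi(B)^2\le K$. To the right of $\varepsilon+N^{-1/2}\log^4N$ we have $\psi\ge\frac12\exp(\log^2N/C)$. Since $K\le N^L$, Markov's inequality shows that $B$ has no eigenvalue there, with probability tending to one.
\end{IEEEproof}

\subsection{Lower Bound}

\begin{proposition}\label{lower}
Assume (A1)--(A3). Fix $\delta\in(0,1)$ and let $\tau\in[\tau_*+\delta\theta,1+C\theta]$. If $\tau_g\ge\tau$, or if $P$ is walk-regular, then
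\[
\lambda_1(B)\ge(1-S(\tau))\Big(\frac{\tau_g}\tau-1\Big)-o_P(\Delta).
\]
\end{proposition}
\begin{IEEEproof}
Put $\sigma'=1-S(\tau)$, so that $\delta\sigma\le\sigma'\le C\sigma$ by (\ref{conc}). Let $m=\lceil4\log N/\sigma'\rceil$, $q=2m+1$ and $x=\sqrt{q\log N/N}$. Assumption (A3) gives
\begin{equation}\label{small}
q^2/N=o(\Delta),\qquad x=o(\Delta).
\end{equation}

\emph{1) A test vector.} For $u\in\mc P_{q-2}^K$, let $\xi=\Gamma\beta[u]$ and define $(\mc Tu)_k=\sum_na_{kn}^\dagger\xi_{kn}$. By (\ref{e1}), (\ref{e2}) and (\ref{e4}),
\begin{equation}\label{l1}
\|\mc Tu\|^2=N\sum_k[\Gamma^2]_{kk}\|u_k\|^2+O(q/N)\|u\|^2 .
\end{equation}
Moreover, $\alpha[\mc Tu]_{kn'}-\xi_{kn'}=\sum_na_{kn}^\dagger a_{kn'}\xi_{kn}$. Apply (\ref{e4}) to the array $(a_{kn'}\xi_{kn})_{k,n}$ and sum over $n'$. This gives
\begin{equation}\label{l2}
\|\alpha[\mc Tu]-\Gamma\beta[u]\|^2\le(1+q)\nn{\xi}^2\le\frac{Cq^2}N\|u\|^2 .
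\end{equation}

Let $(f,r)$ attain the first maximum in (\ref{Q}). Put $u^0_k=f_k+r_k\eta_{k1}$, so that $\|u^0\|=1$, and let
\[
v=\sum_{j=0}^m\mc T^ju^0 .
\]
The $j$-th term lies in levels $2j$ and $2j+1$, so the terms are orthogonal. By (\ref{l1}) and $q/N=o(\sigma')$,
\begin{equation}\label{l3}
\|\mc T^mu^0\|\le1/N,\qquad1\le\|v\|^2\le(1+o(1))/\sigma'.
\end{equation}
If $P$ is walk-regular, then $\|v\|^2=(1+o(1))/\sigma'$.

\emph{2) Its Rayleigh quotient.} Write $\alpha-\Gamma\beta=re_1^T+\varrho$. Since $v=u^0+\mc T(v-\mc T^mu^0)$, the bounds (\ref{l2}), (\ref{l3}) and (\ref{e1}) give $\|\varrho\|^2\le Cq^2\|v\|^2/N$. In particular $\|\alpha\|\le C\|v\|$. Comparing levels, we find
\[
\E\alpha=re_1^T,\qquad\E\beta=0,\qquad\E\gamma=Gfe_1^T,\qquad\E\varrho=0 .
\]
Each $v_k-f_k$ is a sum of terms $a_{kn}^\dagger(\cdot)$, so $\Pi v=v-f$. Hence $\|\alpha\|^2\ge\|v\|^2-\|f\|^2$. Now apply (\ref{square}). The cross term between $re_1^T$ and $\varrho$ vanishes, so
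\[
\ip{\alpha+\beta}{U(\alpha+\beta)}\ge\|v\|^2-\|f\|^2+\ip{\beta}{\Gamma\beta}-r^T(I-U)r-2\|\varrho\|^2 .
\]
The rest of $\ip{w}{Uw}$ is $\re\ip{\gamma}{U(2\alpha+2\beta+\gamma)}$. Split its first argument as $\gamma=Gfe_1^T+\Pi\gamma$. The deterministic part contributes $f^TGU(2r+Gf)$. By (\ref{e2}), the other part contributes $O(\sqrt{q/N})\|v\|^2$. With (\ref{form}), (\ref{e1}) and (\ref{small}), we obtain
\[
\ip{v}{Bv}\ge Q(f,r)-o(\Delta)\|v\|^2 .
\]
Here $Q(f,r)=\tau_g/\tau-1=O(\theta)$. Under either hypothesis of the proposition, it follows that
\begin{equation}\label{tilt}
\frac{\E[\lambda_1(B)\,v^Hv]}{\E[v^Hv]}\ge\sigma'\Big(\frac{\tau_g}\tau-1\Big)-o(\Delta).
\end{equation}

\emph{3) Removing the weight.} Let $U_k=\Diag(U_{k1},\dots,U_{kK})$. Chevet's inequality \cite{vershynin} gives
\[
\E\|U_k\eta\|_{\rm op}\le C\big(\|U_k\|_F+\sqrt N\|U_k\|_{\rm op}\big)\le CN^{-1/2}.
\]
Also $\|U_kg\|\le CN^{-1/2}$. By Gaussian concentration, the set $\Omega=\{Y:\max_k\|U_kY\|_{\rm op}\le CN^{-1/2}\}$ has probability at least $1-Ke^{-N/C}$.

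For $Y\in\Omega$ and any $Z$, a row-by-row bound gives $\|U\odot ZY^H\|_F\le CN^{-1/2}\|Z\|_F$. Since
\[
YY^H-Y'Y'^H=(Y-Y')Y^H+Y'(Y-Y')^H,
\]
the function $\lambda_1(B)$ is $CN^{-1/2}$-Lipschitz on $\Omega$. Apply Gaussian concentration to a Lipschitz extension of it. There is then a deterministic $\bar\lambda$ with
\[
\Pr\big[|\lambda_1(B)-\bar\lambda|>x\big]\le3e^{-q\log N/C}.
\]
Crudely, $\E|\lambda_1(B)-\bar\lambda|^4\le N^C$. Hypercontractivity \cite{janson} gives $\E(v^Hv)^2\le9^q\|v\|^4$. Since $q\ge\log N$, H\"older's inequality shows that the exceptional event contributes at most $x\|v\|^2$ to $\E[(\lambda_1(B)-\bar\lambda)v^Hv]$. The left side of (\ref{tilt}) is therefore at most $\bar\lambda+2x$. The claim follows because $x=o(\Delta)$.
\end{IEEEproof}

\subsection{Detection Threshold}

We can now state the main result.

\begin{proposition}\label{main}
Assume (A1)--(A3).

\textit{(i)} If $P$ is walk-regular, then
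\begin{equation}\label{limit}
\lambda_1(A)=\Lambda\big(\max\{\tau_h,\tau_*\}\big)+o_P(c\Delta).
\end{equation}
In particular, $\lambda_1(A)=\Lambda(\tau_*)+o_P(c\Delta)$ under $\mc H_0$ and whenever $\rho\le\rho_*$.

\textit{(ii)} Whether or not $P$ is walk-regular, fix $\delta\in(0,1)$ and put $\tau=\tau_*+\delta\theta/(4L)$. For a constant $C=C(\delta,L)$, the test $\lambda_1(B_\tau)>\Delta/C$ has $\Pfa\to0$, and it has $\Pd\to1$ whenever $\rho\ge(1+\delta)\rho_*$. For walk-regular $P$, it is a threshold test on $\lambda_1(A)$ itself.
\end{proposition}
\begin{IEEEproof}
\textit{(i)} Let $\bar\tau=\max\{\tau_g,\tau_*\}$. Proposition~\ref{upper} at $\tau=\bar\tau$ and (\ref{AB}) give $\lambda_1(A)\le\Lambda(\bar\tau)+o_P(c\Delta)$.

For the reverse inequality, fix $\delta\in(0,1)$ and take $\tau=\max\{\tau_g,\tau_*+\delta\theta\}$. The function $\Lambda$ increases on $[\tau_*,\infty)$, so Proposition~\ref{lower} gives
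\[
\lambda_1(A)\ge\Lambda(\bar\tau)-c\,(1-S(\tau))(\tau-\tau_g)-o_P(c\Delta).
\]
The middle term vanishes unless $\tau=\tau_*+\delta\theta$. In that case $\tau-\tau_g\le2\theta$. Also, for $0\le y\le1$,
\[
1-(1+\delta y)^{-2}\le2\delta y\le3\delta\,[1-(1+y)^{-2}].
\]
Apply this with $y=\theta/(\tau_*-\mu_i)$ to each term of $S(\tau)=c^{-1}\sum_i\mu_i^2/(\tau-\mu_i)^2$. It gives $1-S(\tau)\le3\delta\sigma$. The middle term is thus at most $6\delta c\Delta$, and $\delta$ is arbitrary.

Finally, $\tau_g=\tau_h+o(\theta)$, and $\Lambda'\le Cc\sigma$ on $[\tau_*,1+C\theta]$ by (\ref{conc}). So $\tau_g$ may be replaced by $\tau_h$.

\textit{(ii)} Use (\ref{Q}) at $\tau_*$ with $g_k=\sqrt N|h_k|$. Let $f$ be a top unit eigenvector of $G\Gamma_{\tau_*}G$, whose eigenvalue is $\rho/\rho_*$, and let $r=\Gamma_{\tau_*}Gf$. Then $Q(f,r)\ge\delta$. Since $\|\Gamma_{\tau_*}\|\le1/\theta$, we have $\|r\|^2\le L/\theta$. Hence
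\[
\tau_h-\tau_*\ge\frac\delta{1+L/\theta}\ge\frac{\delta\theta}{2L}.
\]
Proposition~\ref{lower} and (\ref{conc}) now give $\lambda_1(B_\tau)\ge2\Delta/C-o_P(\Delta)$ for a suitable $C$. Under $\mc H_0$ we have $\tau_g=1$, and Proposition~\ref{upper} applies.
\end{IEEEproof}

For $P=J$ we get $\tau_h=1+\rho/c$, $\rho_*=\sqrt c$ and $\Lambda(\tau_h)=(1+\rho)(1+c/\rho)$, which are the classical values. The test in \textit{(ii)} requires no knowledge of the profile $p$.

\subsection{Arbitrarily Large Networks}

Assumption (A3) excludes very large networks with few samples. For these we prove a sufficient condition, without assuming (A1)--(A3). The exponent $14$ is not optimized.

\begin{proposition}\label{large}
Let $K\to\infty$, with $N$ fixed or growing, and put $\nu=N+\log K$. Suppose that $P$ has nonnegative entries, that $\|E\|\le\nu^{-14}$, and that $N\sum_k|h_k|^4\le L$. There is a number $\lambda_0$, depending only on $P$ and $N$, such that under both hypotheses
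\[
\lambda_1(A)=\lambda_1(R)+\lambda_0+o_P\big(\sqrt K/N^2\big).
\]
\end{proposition}
\begin{IEEEproof}
We first show that under $\mc H_0$, outside an event of probability $e^{-\nu^2/C}$,
\begin{equation}\label{goal}
|\lambda_1(A)-\lambda_1(R)-\lambda_0|\le Cc\,\nu^{-3/2}K^{-1/2}.
\end{equation}
Let $x_k$ be the projection of $y[k]^*$ onto the ball of radius $\nu$. Outside an event of the stated probability, no vector is changed by this projection. Put
\[
X=\textstyle\bigoplus_kx_k,\qquad Z=XX^H,\qquad \bar E=E\otimes I_N,\qquad V=\one\otimes I_N .
\]
Then $A/c=X^H(P\otimes I_N)X$ and $\|Z\|\le\nu^2$. In particular $\|A-R\|\le c\nu^{-12}$, which proves (\ref{goal}) with $\lambda_0=0$ if $K\le\nu^8$. So assume $K>\nu^8$.

\emph{1) Reduction to an $N\times N$ matrix.} Let $H_0=V^TZV/K$, so that $\lambda_1(H_0)=\lambda_1(R)/c$. Standard singular value bounds \cite{vershynin} give $|\lambda_1(H_0)-1|\le C\nu/\sqrt K$ with the required probability. For $z\ge1/2$ put
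\[
T=(I-\bar EZ/z)^{-1}V,\qquad V^TZT/K=H_0+F(z).
\]
The Neumann series shows that $F$ is Hermitian and that $\|F(z)\|+\|F'(z)\|\le C\nu^{-10}$.

The nonzero eigenvalues of $A/c$ are those of $(VV^T/K+\bar E)Z$. By the matrix determinant lemma, $z$ is one of them if and only if it is an eigenvalue of $H_0+F(z)$. The function $z-\lambda_1(H_0+F(z))$ is increasing, and it is negative at $z=1/2$. Its zero is therefore $\hat z=\lambda_1(A)/c$.

By unitary invariance, $\E F(z)=\varphi(z)I$ for a real function $\varphi$. Let $z_0$ solve $z_0=1+\varphi(z_0)$, and set $\lambda_0=c\varphi(z_0)$.

\emph{2) Concentration of $F(z_0)$.} In terms of the $N\times N$ blocks of $T$ and $Z$,
\[
dF=\frac1K\sum_k\big(T_k^H\,dZ_k\,T_k-dZ_k\big).
\]
Write $\|T\|_4^4=K^{-1}\sum_k\|T_k\|_F^4$. On sequences of blocks, $E$ has norm at most $\nu^{-14}$ in $\ell^2$ and at most $2$ in $\ell^\infty$. By the Riesz--Thorin theorem, its norm in $\ell^4$ is at most $\sqrt2\,\nu^{-7}$. Since $\|V\|_4=\sqrt N$, we get $\|T-V\|_4\le C\nu^{-9/2}$. H\"older's inequality then gives
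\[
\|dF\|_F\le C\nu^{-9/2}K^{-1/2}\|dZ\|_F .
\]
The map $Y\mapsto Z$ is $2\nu$-Lipschitz, so each entry of $F(z_0)$ is $C\nu^{-7/2}K^{-1/2}$-Lipschitz in $Y$. Gaussian concentration for the $N^2$ entries gives $\|F(z_0)-\varphi(z_0)I\|\le C\nu^{-3/2}K^{-1/2}$ with the required probability. Consequently
\[
|\hat z-\lambda_1(H_0)-\varphi(z_0)|\le C\nu^{-3/2}K^{-1/2}+C\nu^{-10}|\hat z-z_0| .
\]
This implies first that $|\hat z-z_0|\le C\nu/\sqrt K$, and then (\ref{goal}).

\emph{3) Transfer to $\mc H_1$.} Condition on $s$. With probability tending to one, $\|s\|^2\le N\nu^{1/4}$. Multiply the rows of $Y$ by independent uniform phases, which leaves the spectra of $A$ and $R$ unchanged. With $g_k=\|s\||h_k|$, the likelihood ratio with respect to $\mc H_0$ then has second moment
\[
\prod_k\frac1{2\pi}\int_0^{2\pi}e^{2g_k^2\cos\omega}\,d\omega\le\exp\Big(\sum_kg_k^4\Big)\le\exp\big(L\nu^{3/2}\big).
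\]
By the Cauchy--Schwarz inequality, the probability that (\ref{goal}) fails still tends to zero.
\end{IEEEproof}

For $K\ge N$, the error is smaller than the scale $\sqrt KN^{-7/6}$ on which $\lambda_1(R)$ fluctuates under $\mc H_0$. The offset $\lambda_0$ is absorbed by the decision threshold. For a uniform channel, the condition on $h$ reads $\rho\le\sqrt{Lc}$.

If $P=W^t$, with $W$ entrywise nonnegative and $\|W-J\|$ bounded away from one, then $t=O(\log(N+\log K))$ suffices. On a bounded-degree expander with fixed $N$, this is $O(\log\log K)$ iterations per call, while the diameter is of order $\log K$.

\section{Application to Spectrum Sensing}\label{app}

We now evaluate $\rho_*$. By \emph{the torus} we mean the grid $(\mathbb Z/\ell\mathbb Z)^D$, with $K=\ell^D$ and $D$ fixed. On it we take $P=W^t$, where $W$ gives weight $2/3$ to a node and $1/(6D)$ to each neighbor. This $P$ is walk-regular and positive semidefinite. Its eigenvalues, indexed by the integer vectors $j\in(-\ell/2,\ell/2]^D$, satisfy
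\begin{equation}\label{torus}
\mu_j=\Big[1-\frac1{3D}\sum_{i=1}^D\Big(1-\cos\frac{2\pi j_i}\ell\Big)\Big]^t,\qquad-\log\mu_j\asymp u\|j\|^2,\qquad u=\frac t{\ell^2}.
\end{equation}
Hence $0\le P_{kl}\le P_{kk}\asymp[P^2]_{kk}\asymp K^{-1}+t^{-D/2}$. So (A1) holds when $K\ge N/C$ and $t\ge N^{2/D}/C$.

\subsection{Uniform Channels}

For a uniform channel, (\ref{split}) and (\ref{rho}) give
\begin{equation}\label{unif}
\rho_*=c\theta=\sqrt{\frac c{1-\chi(\tau_*)}},
\end{equation}
and (A2) holds whenever $\rho=O(\rho_*)$.

\begin{proposition}\label{uniform}
Let the channel be uniform and let $c\to\infty$.

\textit{(i)} On the torus, $\rho_*/\sqrt c\to1$ if and only if $t/t_*\to\infty$, where
\[
t_*=\begin{cases}K^{2/D}\sqrt{N/K},&D\le3,\\ \sqrt{N\log(K/N)},&D=4,\\ N^{2/D},&D\ge5.\end{cases}
\]

\textit{(ii)} Let $dP$ be the adjacency matrix of a $d$-regular graph, with $\|E\|\to0$ and $N/d\to\kappa\in(0,\infty)$. Then $\rho_*\sim\sqrt{c/(1-\kappa)}$ if $\kappa<1$, and $\rho_*\sim c(\sqrt\kappa-1)$ if $\kappa>1$.
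\end{proposition}
\begin{IEEEproof}
\textit{(i)} Put
\[
\chi_0=\chi(1+c^{-1/2})=\frac1c\sum_{j\ne0}\frac{\mu_j^2}{(c^{-1/2}+1-\mu_j)^2}.
\]
Termwise comparison gives $\chi(\tau_*)\le\chi_0\le c\theta^2\chi(\tau_*)$. By (\ref{unif}), $\rho_*/\sqrt c\to1$ is therefore equivalent to $\chi_0\to0$.

Since $\chi_0$ decreases in $t$ and $t_*=o(\ell^2)$, it suffices to treat $u\le1$. The condition $\chi_0\to0$ forces $u\sqrt c\to\infty$, by the terms with $\|j\|=1$. So does the condition $t/t_*\to\infty$. We may thus assume $u\sqrt c\to\infty$, and then $c^{-1/2}$ is negligible in every denominator. By (\ref{torus}), the terms with $\|j\|>u^{-1/2}$ contribute $O(u^{-D/2}/c)$, and
\[
\chi_0\asymp\frac1{cu^2}\sum_{0<\|j\|\le u^{-1/2}}\|j\|^{-4}\asymp
\begin{cases}1/(cu^2),&D\le3,\\ \log(2/u)/(cu^2),&D=4,\\ 1/(cu^{D/2}),&D\ge5.\end{cases}
\]
In each case this tends to zero exactly when $t/t_*\to\infty$.

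\textit{(ii)} Here $[E^2]_{kk}=1/d-1/K$, so $\chi(\tau)=(\kappa+o(1))/\tau^2$ uniformly in $\tau>1$. If $\kappa<1$, then (\ref{unif}) gives $\theta\to0$, and so $\chi(\tau_*)\to\kappa$. If $\kappa>1$, then $\chi(\tau_*)\le1$ keeps $\theta$ away from zero. The first term in (\ref{split}) then tends to zero, and $\tau_*\to\sqrt\kappa$.
\end{IEEEproof}

Proposition~\ref{main} applies in case \textit{(i)} if $K\le N^{3/2}$ and $t\ge N^{2/D}/C$, or if $K\le N^{2-\epsilon}$ and $t/t_*\to\infty$. It applies in case \textit{(ii)}, with $\kappa\ne1$, if $K\le N^{2-\epsilon}$. Dimension four is critical through the sum $\sum_j\|j\|^{-4}$, which also governs the intersections of two random walks \cite{lawler}.

Case \textit{(ii)} shows that the sample size must be matched to the consensus effort. On the same network, $N=d/2$ gives $\rho_*\sim2\sqrt{K/d}$, whereas $N=4d$ gives $\rho_*\sim K/(4d)$. Eight times more samples thus raise the threshold by an unbounded factor.

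\subsection{Non-Uniform Channels}

By (\ref{unif}), exact AC minimizes $\rho_*$ for a uniform channel. This can fail when the received power varies across the network.

\begin{proposition}\label{gain}
\textit{(i)} For any $P$ and $p$, put $e^2=K\max_k[E^2]_{kk}$ and $\mc G=Kp^TEp$. If $\mc G\ge0$, which always holds for $P\succeq0$, then
\begin{equation}\label{gaineq}
\rho_*\le\sqrt c\;\frac{\sqrt{1+e^2}}{1+\mc G/(1+\sqrt c)} .
\end{equation}

\textit{(ii)} On the torus, let $c$ converge to a limit in $(0,\infty)$. Let $p_k\propto\phi(k/\ell)$, where $\phi$ is a continuous probability density on $(\mathbb R/\mathbb Z)^D$ with a nonzero Fourier coefficient at a frequency of norm one. For every sufficiently large constant $a$, the choice $t=\lceil a\ell^2\rceil$ gives $\limsup\rho_*/\sqrt c<1$.

\textit{(iii)} On the torus, let $c\to\infty$ with $K$ polynomial in $N$. There are $t\asymp N^{2/D}$ and a profile, uniform on a cube of order $N$ nodes, for which $\rho_*=O(1)$.

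In \textit{(ii)} and \textit{(iii)}, assumptions (A1)--(A3) hold for bounded $\rho$.
\end{proposition}
\begin{IEEEproof}
\textit{(i)} We have $\mu/(\tau-\mu)\ge\mu/\tau$ for every $\mu<\tau$. Testing (\ref{rho}) on the unit vector $\sqrt p$ therefore gives
\[
\frac1{\rho_*}\ge Np^T\Gamma_{\tau_*}p\ge\frac1{c\theta}+\frac{\mc G}{c\tau_*}.
\]
By (\ref{split}), $1\le(1+e^2)/(c\theta^2)$. Hence $\theta\le c^{-1/2}\sqrt{1+e^2}$ and $\tau_*\le(1+c^{-1/2})\sqrt{1+e^2}$. Substituting these bounds yields (\ref{gaineq}).

\textit{(ii)} Put $x=\exp(-2\pi^2a/(3D))$. By (\ref{torus}) and dominated convergence,
\[
e^2=\sum_{j\ne0}\mu_j^2\to\sum_{j\in\mathbb Z^D\setminus\{0\}}x^{2\|j\|^2},
\]
which is $O(x^2)$ for small $x$. If $\hat\phi$ is the nonzero Fourier coefficient, then $\liminf\mc G\ge x|\hat\phi|^2$. The claim follows from (\ref{gaineq}) when $x$ is small. Here $\theta\asymp1$ and $p_k=O(1/N)$, so the assumptions hold.

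\textit{(iii)} Take $t=\lceil aN^{2/D}\rceil$, with $a$ small enough that $N[P^2]_{kk}\ge4$. Then (A1) holds and $S(2)\ge1$, so $1\le\theta\le C$. Let $p$ be uniform on a cube of side $\lceil C\sqrt t\rceil$. The walk with transition matrix $W$ has mean square displacement at most $t$ after $t$ steps. For large $C$, a walk started from $p$ therefore ends in the cube with probability at least $1/2$. Thus $p^TPp\ge1/(CN)$, and
\[
1/\rho_*\ge Np^TPp/\tau_*\ge1/C .
\]
Again $p_k=O(1/N)$, so the assumptions hold.
\end{IEEEproof}

In (\ref{gaineq}) the loss is quadratic in the consensus error, while the gain is linear. The reason is that a truncated AC gives more weight to pairs of nearby sensors, and a smooth profile concentrates the signal on such pairs.

In case \textit{(ii)}, fix an SNR strictly between $\limsup\rho_*$ and $\lim\sqrt c$. The DPM with truncated AC then has $\Pfa\to0$ and $\Pd\to1$. The exact statistic $\lambda_1(R)$, in contrast, has the same limiting Tracy--Widom law under both hypotheses \cite{bbp,onatski}. In case \textit{(iii)} the ratio of the two thresholds is unbounded, and the test needs no knowledge of where the cube lies.

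\section{Conclusion}\label{concl}

Under (A1)--(A3), we have determined the SNR at which the DPM eigenvalue separates from noise on walk-regular networks. A local shift achieves detection above the corresponding value on general networks. Detection can need far less consensus than averaging does, and exact consensus is not always the best choice.

Several questions remain open. Below $\rho_*$ we show that the eigenvalue does not move on the scale $c\Delta$, but we do not determine its finer fluctuations. Outside (A1)--(A3) we have only the sufficient condition of Proposition~\ref{large}. We have counted AC iterations per call and have not optimized the number of outer iterations. Finally, the decentralized Lanczos algorithm of \cite{ps} has node-dependent coefficients and needs a separate analysis.

\end{document}
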